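# Small-loss Adaptive Regret beyond Intervals: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth nonnegative losses, the regret on every time interval can be bounded in terms of the best cumulative loss $L$, with no polynomial or logarithmic dependence on the horizon. We determine how far this guarantee can be improved and extended. Rounds carry time stamps, which may be skipped or repeated, and regret is measured on an arbitrary family of time windows that includes the whole timeline. We associate with the family a one-sided growth function $\Gamma$. On the unit ball, with bounded gradients, fixed curvature and $L$ above an explicit threshold, the minimax regret is $\Theta(\Gamma(L)+\ln L)$ for strongly convex losses and $\Theta(\Gamma(L)+d\ln L)$ for exp-concave losses. The constants do not depend on the family. We also determine the dependence on the curvature and the rate for general convex losses. In particular, merging $m$ chronological streams raises the strongly convex interval regret to $\Theta(m\ln(1+L/m))$, and calendar windows admit no $o(L)$ bound that is independent of the length of the calendar. The upper bounds use one gradient per round, but they are not computationally efficient.

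## 1. Introduction

In online convex optimization (OCO), a learner picks $\mathbf w_t\in\mathcal W\subseteq\mathbb R^d$ in round $t$ and then pays a convex loss $f_t(\mathbf w_t)$. Static regret compares its total loss with that of one fixed decision. Adaptive regret (Hazan & Seshadhri, 2009) makes this comparison on each interval $[r,s]$ separately, which suits environments that change.

Let $L^*_{r,s}$ be the loss of the best decision on $[r,s]$. For smooth nonnegative losses, Yang et al. (2024) give one algorithm whose adaptive regret, up to $\log\log$ terms, is

$$O\Big(\sqrt{L^*_{r,s}\log L^*_{1,s}\log L^*_{r,s}}\Big),\qquad O\Big(\tfrac d\alpha\log L^*_{1,s}\log L^*_{r,s}\Big),\qquad O\Big(\tfrac1\lambda\log L^*_{1,s}\log L^*_{r,s}\Big)$$

for convex, $\alpha$-exp-concave and $\lambda$-strongly convex functions, respectively. Following Zhang et al. (2019), they start new experts only at *markers*, which are placed whenever enough loss has accumulated. Loss thereby takes the place of time.

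This construction relies on the order of the rounds and on the shape of intervals. Horizon-dependent bounds need neither, since a finite family of time sets costs only the logarithm of its size. We ask when loss can replace time, and at what exact price. The question already arises when data from several sources arrive out of order, or when we want low regret on windows such as "mornings in March".

Let round $t$ carry a stamp $x_t\in\mathcal X$, and let $\mathcal F$ be a family of *windows* $S\subseteq\mathcal X$. We write $t\in S$ when $x_t\in S$, and define

$$L^*_S=\min_{\mathbf u\in\mathcal W}\sum_{t\in S}f_t(\mathbf u),\qquad \mathrm{Regret}(S)=\sum_{t\in S}f_t(\mathbf w_t)-L^*_S,\qquad L^*=L^*_{\mathcal X}.$$

We assume that $\mathcal X\in\mathcal F$ and that stamps may be skipped or repeated.

First, we prove a lower bound for every such family. With $L^*\le L$ and $\lambda\le1/2$, smooth $\lambda$-strongly convex losses force regret $\Omega(\Gamma(\lambda^2L)/\lambda)$ on some window. Here $\Gamma$ counts the membership patterns that adaptively chosen stamps can produce, discounting each pattern by its number of members. Second, for families of finite Littlestone dimension, we construct a universal algorithm governed by the same function. Together these results give the minimax rates (Theorem 3.9). Table 1 lists some consequences.

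*Table 1. Minimax regret on the worst window for smooth, nonnegative, $\lambda$-strongly convex losses with $L^*\le L$. Here $\lambda\le1/2$ is fixed and $L\ge\lambda^{-3}$. For fixed exp-concavity $\alpha\le1/2$ and $L\ge(d/\alpha)^3$, add $d\ln L$.*

| Windows | Arrival order | Minimax regret |
|---|---|---|
| intervals | chronological | $\Theta(\ln L)$ |
| unions of $q$ intervals | chronological | $\Theta(q\ln(1+L/q))$ |
| all but at most $q$ stamps | chronological | $\Theta(\min\{L,q\}+\ln L)$ |
| intervals | $m$ merged streams | $\Theta(m\ln(1+L/m))$ |
| rectangles in a $T\times T$ calendar | chronological | $\Theta(\min\{L,\ln T\}+\ln L)$ |
| any family containing $\mathcal X$ | any, under Assumption 3.3 | $\Theta(\Gamma(L)+\ln L)$ |

**Technical Challenge.** An interval can be shortened to start at a marker, and the discarded rounds cost no more than the learner's loss on them. An approximation to a general window may instead include wrong rounds. A round with gradient norm $\gamma$ may add only about $\gamma^2$ to the loss but $\gamma$ to the linearized regret, so the approximation must be controlled at every scale. Moreover, the Littlestone dimension does not determine the rate for curved losses. Rows two and three of Table 1 both have dimension $\Theta(q)$.

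## 2. Related Work

### 2.1. Adaptive Regret

Srebro et al. (2010) derive small-loss static regret from smoothness. Zhang et al. (2019) and Zhao et al. (2022) obtain interval versions for convex losses, and Yang et al. (2024) add curvature and universality. Xie et al. (2026) also adapt to gradient variation, with the same product of logarithms in the small-loss bound. Sakaue (2026) gives optimal static small-loss bounds without smoothness. All of these concern chronological intervals or the whole sequence.

### 2.2. Regret on Subsequences

Time-selection and multi-group learning ask for low regret on prescribed subsequences (Blum & Mansour, 2007). For finite families, the standard bounds depend on $\ln|\mathcal F|$ (Lee et al., 2022). Deng et al. (2024) and Okoroafor (2026) study oracle-efficient methods for large families, and Sun et al. (2026) study fast rates in multi-group learning. We know of no earlier result giving the minimax small-loss rate for curved losses family by family.

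### 2.3. Sequential Complexities

For binary classification, a class of Littlestone dimension $k$ has regret $\Theta(\sqrt{kT})$ over $T\ge k$ rounds (Ben-David et al., 2009; Alon et al., 2021). Our convex rate is the small-loss counterpart of that result. The curved rates are the main contribution.

From Alon et al. we borrow the idea of running Littlestone's (1988) optimal predictor on random subsamples and then chaining. We also use sequential symmetrization (Rakhlin et al., 2015), the link between adaptive bounds and martingale inequalities (Foster et al., 2015), a fixed-point argument in the style of defensive forecasting (Vovk et al., 2005), and second-order bounds for universality (van Erven & Koolen, 2016).

Without its discount, our growth function is essentially the thicket shatter function (Bhaskar, 2021). Weighted sums over trees appear in log-loss prediction (Liu et al., 2024). The discount localizes the count, much as offset complexities (Rakhlin & Sridharan, 2014) and local entropies (Zhivotovskiy & Hanneke, 2018) do.

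## 3. Main Results

### 3.1. Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $C$ is an absolute constant that may change between occurrences.

**Assumption 3.1.** The domain $\mathcal W$ is the Euclidean unit ball. Each $f_t$ is convex on $\mathcal W$, with (sub)gradients of norm at most $1$ there.

**Assumption 3.2.** Each $f_t$ is nonnegative and $1$-smooth on $\mathbb R^d$.

A gradient step from $\mathbf w$ decreases $f_t$ by at least $\frac12\|\nabla f_t(\mathbf w)\|^2$. Hence Assumption 3.2 gives

$$\|\nabla f_t(\mathbf w)\|^2\le2f_t(\mathbf w).\tag{1}$$

**Assumption 3.3.** The stamp $x_t$ is revealed before $\mathbf w_t$ is chosen. The stamp sequence belongs to a known set of *admissible* finite sequences. This set contains a nonempty sequence, and is closed under deleting an entry and under repeating an entry in place. The family $\mathcal F$ is known and contains $\mathcal X$.

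For example, nondecreasing sequences in $\mathbb N$, with intervals as windows, include the usual setting $x_t=t$.

**Definition 3.4.** A *record* is a sequence $h=((x_1,y_1),\dots,(x_m,y_m))$ whose stamps are admissible and whose labels are $y_i=\mathbb 1\{x_i\in S\}$ for some $S\in\mathcal F$. Its length is $|h|$, and its number of ones is $o(h)$.

A *tree* is a finite binary tree in which every internal node has a stamp and two outgoing edges, labelled $0$ and $1$. A leaf is *feasible* if its path is a record.

Every subsequence of a record is again a record.

**Definition 3.5.** The *dimension* $k\in\{0,1,\dots,\infty\}$ is the supremum of the depths of complete trees whose leaves are all feasible. For real $a\ge0$, the *one-sided growth function* is

$$\Gamma(a)=\ln Z(a),\qquad Z(a)=\max_{\text{trees of depth}\le a}\ \sum_{\text{feasible leaves }h}4^{-o(h)}.$$

Thus $k$ is the Littlestone dimension restricted to admissible orders.

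**Lemma 3.6.** *The function $\Gamma$ is nondecreasing, and it is subadditive on the integers. For all real $a,b>0$, we have $\Gamma(a+b)\le\Gamma(a)+\Gamma(b)+1$ and*

$$\min\{\lfloor a\rfloor,k\}\ln\tfrac54\ \le\ \Gamma(a)\ \le\ \min\{a\ln\tfrac54,\ k\ln(1+a),\ \ln|\mathcal F|\}.$$

### 3.2. A Lower Bound for Every Family

**Theorem 3.7.** *Under Assumption 3.3, let $\lambda\in(0,1/2]$, $L\ge1$ and $d\ge1$. For every algorithm there is an admissible sequence of $\lambda$-strongly convex and $\lambda$-exp-concave losses, satisfying Assumptions 3.1 and 3.2, such that $L^*\le L$ and*

$$\max_{S\in\mathcal F}\mathrm{Regret}(S)\ \ge\ \frac{\Gamma(\lambda^2L)}{128\lambda}.$$

**Remark** The algorithm may know $L$ and $\lambda$ and may observe the whole loss function. Randomization does not help in expectation, since replacing each decision by its mean cannot increase a convex loss. The hard instance is pure noise, with stamps chosen so that unusually one-sided stretches of the noise fall into a single window. For intervals, this is the longest run of heads in a sequence of coin tosses.

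### 3.3. A Universal Algorithm

Assume $k<\infty$. A *history* is a finite sequence of triples $(x_t,\mathbf w_t,\mathbf g_t)$ with admissible stamps, $\mathbf w_t\in\mathcal W$ and $\|\mathbf g_t\|\le1$. For a history, put

$$r_t(\mathbf u)=\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle,\qquad R_S(\mathbf u)=\sum_{t\in S}r_t(\mathbf u),\qquad V_S=\sum_{t\in S}\|\mathbf g_t\|^2,\qquad V=V_{\mathcal X},$$

$$\Lambda(\eta,a)=k+\Gamma(\eta^2a)+\ln\frac{2+a}{\eta}.$$

For a sufficiently large absolute constant $C_0$, define the payoff

$$\Phi=\sup_{\eta,S,\mathbf u}\Big[\eta R_S(\mathbf u)-C_0\Lambda(\eta,V)-C_0\min\Big\{\eta^2V_S,\ \ \eta^2\sum_{t\in S}\|\mathbf w_t-\mathbf u\|^2,\ \ \eta^2\sum_{t\in S}r_t(\mathbf u)^2+d\ln(2+V)\Big\}\Big],\tag{2}$$

where $\eta\in\{2^{-i}:i\ge7\}$, $S\in\mathcal F$ and $\mathbf u\in\mathcal W$.

A *balanced process* is a finite probability tree whose paths are histories, possibly of different lengths. Each internal node fixes $(x_t,\mathbf w_t)$ and a finitely supported law for $\mathbf g_t$. The mean $\bar{\mathbf g}_t$ of this law must satisfy

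$$\langle\bar{\mathbf g}_t,\mathbf w_t-\mathbf u\rangle\le0\quad\text{for all }\mathbf u\in\mathcal W.\tag{3}$$

For a history $\mathcal H$, let $\Psi(\mathcal H)$ be the supremum of $\mathbb E\,\Phi$ over all admissible ways of appending a balanced process to $\mathcal H$. The empty process is allowed.

**Algorithm 1** Balanced forecasting

1. Start with the empty history $\mathcal H$.
2. On receiving $x_t$, choose $\mathbf w_t$ such that $\Psi(\mathcal H,(x_t,\mathbf w_t,\mathbf g))\le\Psi(\emptyset)$ for every $\|\mathbf g\|\le1$.
3. Observe $\mathbf g_t=\nabla f_t(\mathbf w_t)$, append $(x_t,\mathbf w_t,\mathbf g_t)$ to $\mathcal H$, and return to Step 2.

**Theorem 3.8.** *Under Assumptions 3.1–3.3 with $k<\infty$, Algorithm 1 is well defined. After every round, for all $S\in\mathcal F$ and $\lambda,\alpha\in(0,1/2]$,*

$$\mathrm{Regret}(S)\lesssim\begin{cases}\sqrt{L^*_S\,\Lambda(1,L^*)}+\Lambda(1,L^*)&\text{always},\\[2pt] \Lambda(\lambda,L^*)/\lambda&\text{if the losses in }S\text{ are }\lambda\text{-strongly convex},\\[2pt] \big(\Lambda(\alpha,L^*)+d\ln(2+L^*)\big)/\alpha&\text{if the losses in }S\text{ are }\alpha\text{-exp-concave}.\end{cases}$$

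*Without Assumption 3.2, the same bounds hold with $L^*$ replaced by the number of rounds and $L^*_S$ by the number of rounds in $S$.*

**Remark** The algorithm needs no horizon, modulus or loss value. For chronological intervals, $\Lambda(1,L^*)\lesssim\ln(2+L^*_{1,s})$, so the factor $\log L^*_{r,s}$ of Yang et al. (2024) disappears. However, their algorithm is efficient, whereas Step 2 rests on an existence proof.

### 3.4. Minimax Rates

Let $\mathcal R_{\rm cvx}(L)$ be the infimum over algorithms of the worst-case value of $\max_S\mathrm{Regret}(S)$. The worst case is over sequences of any length that satisfy Assumptions 3.1–3.3 and $L^*\le L$. Define $\mathcal R_{\rm sc}(L,\lambda)$ and $\mathcal R_{\rm exp}(L,\alpha)$ in the same way for $\lambda$-strongly convex and $\alpha$-exp-concave losses.

**Theorem 3.9.** *Let $\lambda,\alpha\in(0,1/2]$. For $L\ge8$,*

$$\mathcal R_{\rm cvx}(L)\asymp\sqrt{L\min\{k+1,L\}}.$$

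*For $L\ge\lambda^{-3}$ and for $L\ge(d/\alpha)^3$, respectively,*

$$\mathcal R_{\rm sc}(L,\lambda)\asymp\begin{cases}\dfrac{\Gamma(\lambda^2L)+\ln L}{\lambda},&k\le\lambda^2L,\\[6pt] \mathcal R_{\rm cvx}(L),&k>\lambda^2L,\end{cases}\qquad \mathcal R_{\rm exp}(L,\alpha)\asymp\begin{cases}\dfrac{\Gamma(\alpha^2L)+d\ln L}{\alpha},&k\le\alpha^2L,\\[6pt] \mathcal R_{\rm cvx}(L),&k>\alpha^2L.\end{cases}$$

**Remark** For a fixed modulus, Lemma 3.6 merges the two cases into $\Theta(\Gamma(L)+\ln L)$ and $\Theta(\Gamma(L)+d\ln L)$. For a fixed family and fixed $d$, the regret for curved losses therefore grows logarithmically in $L$ if $k<\infty$, and linearly otherwise. No intermediate growth occurs.

### 3.5. Examples

**Proposition 3.10.** *Let $n,q,m\ge1$ and $T\ge2$ be integers.*

1. *For nondecreasing stamps in $\mathbb N$ and unions of at most $q$ intervals, $q\le k\le2q$ and $\Gamma(n)\asymp q\ln(1+n/q)$.*
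2. *For nondecreasing stamps in $\mathbb N$ and complements of sets of size at most $q$, $k=q$ and $\Gamma(n)\asymp\min\{n,q\}$.*
3. *For interleavings of $m$ nondecreasing sequences in $\mathbb N$, with intervals as windows, $\Gamma(n)\asymp m\ln(1+n/m)$.*
4. *For lexicographically nondecreasing stamps (day, slot) in $[T]^2$, with products of two intervals as windows, $\Gamma(n)\asymp\min\{n,\ln T\}$.*

**Remark** The calendar family has at most $T^4$ windows and is visited chronologically. Its regret is nevertheless linear in $L$ until $L$ reaches order $\ln T$. For exp-concave losses, this lower bound persists on a fixed public schedule with $\lceil L\rceil$ rounds per slot, because unused rounds can be filled with the zero loss. So the guarantees of Yang et al. (2024) do not extend from intervals to calendar windows for any algorithm.

## 4. Conclusion

The one-sided growth function determines the cost of small-loss adaptivity for curved losses, up to absolute constants, in the ranges of Theorem 3.9. Both the shape of the windows and the order of arrival matter. We have not obtained an efficient algorithm for general families. We also leave open the exact curved rates below the stated thresholds on $L$, and the best joint dependence on $L^*_S$ and $L^*$.

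## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Bhaskar, S. Thicket density. *Journal of Symbolic Logic*, 2021.

Blum, A. and Mansour, Y. From external to internal regret. *JMLR*, 2007.

Deng, S., Hsu, D., and Liu, J. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.

Foster, D. J., Rakhlin, A., and Sridharan, K. Adaptive online learning. *NeurIPS*, 2015.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

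Hazan, E. and Seshadhri, C. Efficient learning algorithms for changing environments. *ICML*, 2009.

Lee, D., Noarov, G., Pai, M., and Roth, A. Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*, 2022.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Liu, Z., Attias, I., and Roy, D. M. Sequential probability assignment with contexts. *NeurIPS*, 2024.

Okoroafor, P. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

Rakhlin, A. and Sridharan, K. Online non-parametric regression. *COLT*, 2014.

Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

Sakaue, S. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

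Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low-noise and fast rates. *NeurIPS*, 2010.

Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

van Erven, T. and Koolen, W. M. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.

Vovk, V. Competitive on-line statistics. *International Statistical Review*, 2001.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

Xie, Y.-F., Wang, S., Zhao, P., and Zhou, Z.-H. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

Yang, W., Jiang, W., Wang, Y., Yang, P., Hu, Y., and Zhang, L. Small-loss adaptive regret for online convex optimization. *ICML*, 2024.

Zhang, L., Liu, T.-Y., and Zhou, Z.-H. Adaptive regret of convex and smooth functions. *ICML*, 2019.

Zhao, P., Xie, Y.-F., Zhang, L., and Zhou, Z.-H. Efficient methods for non-stationary online learning. *NeurIPS*, 2022.

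Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.

## A. Proof of Theorem 3.7

Let $B=\lfloor1/(2\lambda)\rfloor\ge1/(4\lambda)$ and $n=\lfloor\lambda^2L\rfloor$. We may assume $n\ge1$, since otherwise the bound is zero. For $y\in\{\pm1\}$, define

$$f^y(\mathbf w)=1-\tfrac12yw_1+\tfrac1{4B}\|\mathbf w\|^2+\tfrac14\operatorname{dist}(\mathbf w,\mathcal W)^2.$$

This function is nonnegative and $1$-smooth on $\mathbb R^d$. On $\mathcal W$, its gradient has norm at most $1$ and its Hessian is $I/(2B)\succeq\lambda I\succeq\lambda\nabla f^y(\nabla f^y)^\top$. It is therefore $\lambda$-strongly convex and $\lambda$-exp-concave. Since $f^y(\mathbf 0)=1$, any sequence of at most $2nB^2\le L$ such losses has $L^*\le L$.

**A random descent.** Take a tree attaining $Z(n)$, and draw a feasible leaf $h$ with probability $4^{-o(h)}/Z(n)$. Let $p_\nu$ be the conditional probability of edge $1$ at node $\nu$. The entropy of the leaf, in bits, is $\log_2Z(n)+2\,\mathbb E\,o(h)$. By the chain rule,

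$$\log_2Z(n)=\mathbb E\sum_{\nu\text{ visited}}\big(H_2(p_\nu)-2p_\nu\big),$$

where $H_2$ is the binary entropy.

Put $m_\nu=\lfloor\log_2(1/p_\nu)\rfloor$, with $m_\nu=0$ if $p_\nu=0$. If $p_\nu=0$ or $p_\nu>1/2$, the summand is nonpositive. Otherwise $m_\nu\ge1$, and $H_2(p)\le p\log_2(e/p)$ bounds the summand by

$$p_\nu(m_\nu-1+\log_2e)\le p_\nu m_\nu\log_2e.$$

Consequently,

$$\mathbb E\sum_{\nu\text{ visited}}p_\nu m_\nu\ \ge\ \Gamma(n).\tag{4}$$

**The adversary.** A *block* presents losses $f^{y_t}$ with independent fair signs until the sum of its signs reaches $\pm B$. It *succeeds* if the sum reaches $+B$. Its mean length is $B^2$, and by symmetry its length is independent of its outcome.

At node $\nu$, the adversary runs up to $m_\nu$ blocks, all carrying the stamp of $\nu$. At the first failure it takes edge $0$. If all $m_\nu$ blocks succeed, it takes edge $1$ with probability $2^{m_\nu}p_\nu\le1$, and edge $0$ otherwise.

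This reproduces the random descent, so it ends at a feasible leaf. Let $S$ be a window consistent with that leaf. The stamps are admissible by Assumption 3.3, and a round belongs to $S$ exactly when its node is left by edge $1$. By (4), the number $N_S$ of blocks in $S$ satisfies $\mathbb EN_S\ge\Gamma(n)$. Each node uses at most two blocks on average, so the total number $\tau$ of rounds satisfies $\mathbb E\tau\le2nB^2$.

**Two competing regrets.** Suppose round $t$ lies in the $i$-th block at node $\nu$. Put $\kappa_t=2^ip_\nu\le1$, which is the probability of edge $1$ given that this block succeeds. A walk at position $\ell$ succeeds with probability $(B+\ell)/(2B)$. Hence

$$\mathbb E\big[y_t\mathbb 1\{t\in S\}\mid\text{past}\big]=\frac{\kappa_t}{2B}.$$

At its start, the block belongs to $S$ with probability $\kappa_t/2$. Summing over blocks gives

$$\mathbb E\sum_t\kappa_t=2B^2\,\mathbb EN_S,\qquad \mathbb E\,\#\{t:t\in S\}=\tfrac12\,\mathbb E\sum_t\kappa_t.$$

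For an arbitrary learner, let $\zeta_t$ be the first coordinate of $\mathbf w_t$, and set

$$D=\sum_t\big(f_t(\mathbf w_t)-f_t(\mathbf 0)\big)+\sum_{t\in S}\big(f_t(\mathbf w_t)-f_t(\mathbf e_1)\big).$$

Twice a summand of the first sum is at least $-y_t\zeta_t+\zeta_t^2/(2B)$. Twice a summand of the second is at least $y_t(1-\zeta_t)-1/(2B)$. All summands are bounded and $\mathbb E\tau<\infty$, so we may condition term by term:

$$2\,\mathbb ED\ \ge\ \frac1{2B}\,\mathbb E\sum_t\Big(\zeta_t^2+\kappa_t(1-\zeta_t)-\frac{\kappa_t}2\Big)\ \ge\ \frac1{8B}\,\mathbb E\sum_t\kappa_t\ \ge\ \frac{B\,\Gamma(n)}4.$$

The middle step uses $\kappa_t\le1$ and $\zeta^2-\zeta+\frac12\ge\frac14$.

**Enforcing the budget.** Let $\rho\ge0$ be the largest window regret of the given algorithm over the finitely many admissible sequences of at most $2nB^2$ rounds that use these losses and the stamps of the tree. Restart the algorithm every $2nB^2$ rounds. Each segment is admissible, so the restarted learner satisfies

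$$\mathbb ED\le2\rho\,\mathbb E\lceil\tau/(2nB^2)\rceil\le4\rho.$$

Thus $\rho\ge B\,\Gamma(n)/32\ge\Gamma(\lambda^2L)/(128\lambda)$. ∎

## B. Analysis of the Universal Algorithm

### B.1. Proof of Theorem 3.8

The first lemma reduces the game to balanced processes.

**Lemma B.1.** *Let $\Phi$ be any real function of histories that is lower semicontinuous in the decisions $\mathbf w_t$. Suppose $\mathbb E\,\Phi\le c$ for every balanced process. Then Algorithm 1 with this payoff is well defined, and it keeps $\Phi\le c$ after every round.*

The second lemma is a martingale inequality that holds uniformly over windows. For an integer $n\ge1$, put

$$\mu=\frac{\ln(2Z(n))}{n}\le\ln\tfrac52<1.$$

**Lemma B.2.** *Let $k<\infty$. Consider a finite probability tree with stamps $x_t$ at its nodes and real numbers $X_t$ on its edges, whose stamps are admissible along every path. Let $\mathbb E_{t-1}$ denote expectation at the current node, and put $v_t=X_t^2+\mathbb E_{t-1}X_t^2$. Then $\mathbb E\,e^{\Xi}\le1$, where*

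$$\Xi=\max_{S\in\mathcal F}\sum_{t\in S}\big(X_t-\mathbb E_{t-1}X_t-6v_t\big)-2\mu\sum_tv_t-\mu n-10k.$$

The payoff (2) is a supremum of continuous functions of the decisions, so it is lower semicontinuous. We show that $\mathbb E\,\Phi\le C$ for every balanced process.

Fix such a process, a dyadic $\eta\le2^{-7}$ and an integer $n\ge1$. Write

$$a_t=\|\mathbf g_t\|^2+\mathbb E_{t-1}\|\mathbf g_t\|^2,\qquad A=\sum_ta_t,\qquad P=72\mu\eta^2A+\mu n+10k+1.$$

We apply Lemma B.2 three times. Each application produces a positive random variable $M^{(i)}$ with mean at most $1$ that does not depend on $S$ or $\mathbf u$.

**Squared linearized regret.** For $\|\mathbf u'\|\le2$, take $\rho_t=\eta r_t(\mathbf u')$ and $X_t=\rho_t-24\rho_t^2$. Since $|\rho_t|\le3\eta\le1/24$, we have $X_t^2\le4\rho_t^2$. Hence

$$v_t\le36\eta^2a_t,\qquad X_t-\mathbb E_{t-1}X_t-6v_t\ \ge\ \rho_t-\mathbb E_{t-1}\rho_t-48\rho_t^2.$$

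Let $M^{(1)}$ be the average of $e^{\Xi(\mathbf u')}$ over the ball of radius $2$.

Now average over the ball of radius $\delta=(1+V)^{-1/2}$ around $\mathbf u\in\mathcal W$. By Jensen's inequality, the average of $\Xi$ is at most $\ln M^{(1)}+d\ln(2/\delta)$. The term $\rho_t-\mathbb E_{t-1}\rho_t$ is affine in $\mathbf u'$, so by (3) its average is at least $\eta r_t(\mathbf u)$. The average of $r_t(\mathbf u')^2$ is at most $r_t(\mathbf u)^2+\delta^2\|\mathbf g_t\|^2$. Therefore

$$\eta R_S(\mathbf u)\le48\eta^2\sum_{t\in S}r_t(\mathbf u)^2+P+d\ln\big(2\sqrt{1+V}\big)+\ln M^{(1)}.\tag{5}$$

**Squared distance.** To avoid the factor $d$, we project onto a Gaussian direction $\mathbf z\sim N(0,I_d)$. For $c\in\mathbb R$, take

$$X_t=\eta\langle\mathbf g_t,\mathbf z\rangle\big(\langle\mathbf w_t,\mathbf z\rangle-c\big),\qquad M^{(2)}=\mathbb E_{\mathbf z}\int\frac{e^{\Xi(\mathbf z,c)}}{\pi(1+c^2)}\,dc.$$

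This time let $\delta=(1+A)^{-1/2}$. Average first over $c$ uniform in $[\langle\mathbf u,\mathbf z\rangle-\delta,\langle\mathbf u,\mathbf z\rangle+\delta]$, and then over $\mathbf z$. By Jensen's inequality, the average of $\Xi$ is at most

$$\ln M^{(2)}+\mathbb E_{\mathbf z}\ln\frac{\pi\big(1+(|\langle\mathbf u,\mathbf z\rangle|+1)^2\big)}{2\delta}\ \le\ \ln M^{(2)}+\ln\frac8\delta.$$

The average of $X_t-\mathbb E_{t-1}X_t$ is $\eta\langle\mathbf g_t-\bar{\mathbf g}_t,\mathbf w_t-\mathbf u\rangle\ge\eta r_t(\mathbf u)$. Since $\mathbb E_{\mathbf z}\langle\mathbf g,\mathbf z\rangle^2\langle\mathbf y,\mathbf z\rangle^2\le3\|\mathbf g\|^2\|\mathbf y\|^2$, the average of $v_t$ is at most

$$\eta^2a_t\big(3\|\mathbf w_t-\mathbf u\|^2+\delta^2\big)\le13\eta^2a_t.$$

It follows that

$$\eta R_S(\mathbf u)\le18\eta^2\sum_{t\in S}a_t\|\mathbf w_t-\mathbf u\|^2+P+\ln\big(8\sqrt{1+A}\big)+\ln M^{(2)}.\tag{6}$$

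**Squared gradient norm.** Take $Y_t=\eta^2\|\mathbf g_t\|^2\in[0,1]$ and $X_t=-Y_t/12$. Then $v_t\le\eta^2a_t/144$, and

$$X_t-\mathbb E_{t-1}X_t-6v_t\ge\frac{\mathbb E_{t-1}Y_t-3Y_t}{24}.$$

With $M^{(3)}=e^\Xi$, this gives

$$\eta^2\sum_{t\in S}a_t\le4\eta^2V_S+24\big(P+\ln M^{(3)}\big).\tag{7}$$

**Combining the parameters.** Define

$$\bar M=\sum_{\eta,n}\frac{\eta}{n^2}\big(M^{(1)}+M^{(2)}+M^{(3)}\big),\qquad J=(A-3V)_+.$$

Then $\mathbb E\bar M\le1$, and $\ln M^{(i)}\le\bar M+\ln(n^2/\eta)$ for all $\eta$, $n$ and $i$. Every random $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Applying this to each $\|\mathbf g_t\|^2$ gives $\mathbb Ee^{(A-3V)/2}\le1$, so $\mathbb EJ\le2$.

Inequalities (5)–(7) hold on every path for all $n$, so we may choose $n=1+\lfloor\eta^2V\rfloor$. For this choice,

$$\mu n\le\Gamma(\eta^2V)+1,\qquad \mu\eta^2A\le3\mu n+J,\qquad \ln(1+A)\le\ln(1+3V)+J.$$

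Thus each of $P$, $\ln M^{(i)}$ and $\ln(8\sqrt{1+A})$ is at most $C(\Lambda(\eta,V)+\bar M+J)$.

The third entry of the minimum in (2) is handled by (5). The second is handled by (6) with $a_t\le2$. The first is handled by (6) with $\|\mathbf w_t-\mathbf u\|\le2$, followed by (7). For large enough $C_0$, we obtain $\Phi\le C(\bar M+J)$, and so $\mathbb E\,\Phi\le C$.

By Lemma B.1, the algorithm maintains $\Phi\le C$. Given any $\eta\in(0,1]$, use (2) at a dyadic value that is smaller than $\eta$ by a sufficiently large constant factor. For all $S$ and $\mathbf u$, this yields

$$R_S(\mathbf u)\le\frac{C\Lambda(\eta,V)}\eta+\min\Big\{\eta V_S,\ \ \eta\sum_{t\in S}\|\mathbf w_t-\mathbf u\|^2,\ \ \eta\sum_{t\in S}r_t(\mathbf u)^2+\frac{Cd\ln(2+V)}\eta\Big\}.\tag{8}$$

**From gradients to losses.** We choose $\eta$ in (8) according to the type of the losses in $S$.

- For convex losses, $\eta=\min\{1,\sqrt{\Lambda(1,V)/V_S}\}$ satisfies $\Lambda(\eta,V)\lesssim\Lambda(1,V)$. Hence $\mathrm{Regret}(S)\lesssim\sqrt{V_S\Lambda(1,V)}+\Lambda(1,V)$.
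- For strongly convex losses, $f_t(\mathbf w_t)-f_t(\mathbf u)\le r_t(\mathbf u)-\frac\lambda2\|\mathbf w_t-\mathbf u\|^2$. Take $\eta=\lambda/2$.
- For exp-concave losses, Lemma 3 of Hazan et al. (2007), with gradient bound $1$ and diameter $2$, gives $f_t(\mathbf w_t)-f_t(\mathbf u)\le r_t(\mathbf u)-\frac14\min\{\frac18,\alpha\}\,r_t(\mathbf u)^2$. Take $\eta=\alpha/16$.

These choices prove the three bounds with $V,V_S$ in place of $L^*,L^*_S$. Since $\|\mathbf g_t\|\le1$, the statement without Assumption 3.2 follows.

Under Assumption 3.2, inequality (1) gives $V_S\le2(L^*_S+\mathrm{Regret}(S))$. Apply (8) with $S=\mathcal X$ and a small constant $\eta$, and use $\Gamma(\eta^2V)\le\eta^2V$. We get

$$V\le2L^*+V/2+C\big(k+\ln(2+V)\big),$$

so $V\lesssim1+k+L^*$. Lemma 3.6 then gives $\Lambda(\eta,V)\lesssim\Lambda(\eta,L^*)$ for all $\eta\in(0,1]$, which proves the two curved bounds. The convex bound follows by substituting the estimate for $V_S$ and solving the resulting quadratic inequality. ∎

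### B.2. Proof of Lemma B.1

We have $\Phi\le\Psi$ and $c_0:=\Psi(\emptyset)\le c$. It suffices to show that Step 2 can be carried out whenever $\Psi(\mathcal H)\le c_0$.

Suppose it cannot for some admissible next stamp $x$. Then the sets

$$O_{\mathbf g}=\{\mathbf w\in\mathcal W:\Psi(\mathcal H,(x,\mathbf w,\mathbf g))>c_0\}$$

cover $\mathcal W$. The permitted continuations do not depend on $\mathbf w$, so $\Psi$ is a supremum of lower semicontinuous functions of $\mathbf w$. Hence each $O_{\mathbf g}$ is relatively open.

Choose a finite subcover $O_{\mathbf g^1},O_{\mathbf g^2},\dots$ and a continuous partition of unity $(\phi_i)$ subordinate to it. Put $\bar{\mathbf g}(\mathbf w)=\sum_i\phi_i(\mathbf w)\mathbf g^i$. By Brouwer's theorem, the map $\mathbf w\mapsto\Pi_{\mathcal W}(\mathbf w-\bar{\mathbf g}(\mathbf w))$ has a fixed point $\mathbf w$, where $\Pi_{\mathcal W}$ is the Euclidean projection. This point satisfies (3).

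Play $\mathbf w$, draw $\mathbf g^i$ with probability $\phi_i(\mathbf w)$, and then follow a balanced continuation with expected payoff above $c_0$. This is a balanced continuation of $\mathcal H$ with expected payoff above $c_0$, a contradiction. ∎

### B.3. Proof of Lemma B.2

We use the default label $\sigma$ and the weight $\omega$ of Lemmas D.1 and D.2.

**Symmetrization.** At each node, draw two independent outgoing edges, and let $b_t$ be the difference of their values. Then let a fair sign $\epsilon_t$ select the edge to follow. In this way $\epsilon_tb_t=X_t-X'_t$, where $X'_t$ is the value of the other edge. The followed path has its original law. Given that path, each $X'_t$ has the original law at its node.

We will construct $M>0$ with $\mathbb EM\le1$ such that, for all $S\in\mathcal F$,

$$\sum_{t\in S}\epsilon_tb_t\le3\sum_{t\in S}b_t^2+\mu\sum_tb_t^2+\mu n+10k+\ln M.\tag{9}$$

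This suffices. Indeed, $\mathbb E[b_t^2\mid\text{path}]\le2v_t$, so conditioning (9) on the followed path gives $\Xi\le\ln\mathbb E[M\mid\text{path}]$.

**Sampling at every scale.** Let $U_t$ be independent uniform variables on $(0,1)$, independent of everything else. For $j\ge0$, put $I_j=\{t:U_t\le4^jb_t^2\}$. Let $h_j^S$ be the record of $S$ on the rounds in $I_j$, and let $\chi_t=\mathbb 1\{t\in S\}$. Define

$$\chi_t^j=\begin{cases}\chi_t,&t\in I_j,\\ \sigma(\text{the part of }h_j^S\text{ before round }t,\ x_t),&t\notin I_j.\end{cases}$$

Set $\chi_t^{-1}=0$ and $\Delta_t^j=\chi_t^j-\chi_t^{j-1}$. The samples are nested, so $\Delta_t^j$ depends on $S$ only through the entries of $h_j^S$ up to round $t$.

Fix $S$ and all randomness except $U$. Let $e_t$ indicate that the default label at round $t$ and level $j$ differs from $\chi_t$. This indicator is independent of $U_t$. If $\chi_t^j\ne\chi_t$, then $e_t=1$ and $4^jb_t^2=\Pr(t\in I_j)$. By Lemma D.1,

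$$4^j\,\mathbb E_U\sum_tb_t^2\,\mathbb 1\{\chi_t^j\ne\chi_t\}\ \le\ \mathbb E_U\sum_{t\in I_j}e_t\ \le\ k.$$

Consequently,

$$\mathbb E_U\sum_tb_t^2(\Delta_t^0)^2\le\sum_{t\in S}b_t^2+k,\qquad \mathbb E_U\sum_tb_t^2(\Delta_t^j)^2\le5k\,4^{-j}\quad(j\ge1).\tag{10}$$

Since $\Pr(t\in I_j)\le4^jb_t^2$, we also have

$$-4^{-j}\,\mathbb E_U\ln\omega(h_j^S)\le\ln4\sum_{t\in S}b_t^2+\mu\sum_tb_t^2.\tag{11}$$

**One supermartingale per scale.** Let $p=4^{-j}$ and $\gamma_j=2^{j+1}$. Summing over distinct records, define

$$M_j=\sum_{h\in\{h_j^S:\,S\in\mathcal F\}}\omega(h)^p\exp\sum_t\Big(\gamma_j\epsilon_tb_t\Delta_t^j(h)-\tfrac12\gamma_j^2b_t^2\Delta_t^j(h)^2\Big).$$

We claim that $\mathbb E[M_j\mid U]\le K_j:=2Z(n)(10\cdot4^j)^k$.

Let $Q(h)$ be the supremum, over trees, of $\sum\omega(hh')^p$, where the sum is over the leaves $h'$ for which the concatenation $hh'$ is a record. For every record $h$ and stamp $x$,

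$$Q(h)\ge\omega(h)^p,\qquad Q(h)\ge Q(h(x,0))+Q(h(x,1)).$$

Moreover, $Q(\emptyset)\le K_j$ by Lemma D.2.

In the definition of $M_j$, replace $\omega^p$ by $Q$ and keep only the first $t$ rounds. Given $U$, the resulting sequence is a supermartingale. Indeed, $x_t$, $b_t$ and membership of $t$ in $I_j$ are determined before $\epsilon_t$. If $t\in I_j$, each record splits into at most two records, and their total $Q$ does not increase. Each new exponential factor then has conditional mean at most $1$, because $\cosh a\le e^{a^2/2}$. This proves the claim.

**Summing the scales.** Keep only the term $h_j^S$ of $M_j$ and take logarithms:

$$\sum_t\epsilon_tb_t\Delta_t^j\le\frac{\ln(M_j/K_j)+\ln K_j-4^{-j}\ln\omega(h_j^S)}{\gamma_j}+\frac{\gamma_j}2\sum_tb_t^2(\Delta_t^j)^2.$$

Apply $\mathbb E_U$ and sum over $j\ge0$. Every round with $b_t\ne0$ lies in $I_j$ once $4^jb_t^2\ge1$. The left side therefore telescopes to $\sum_{t\in S}\epsilon_tb_t$.

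On the right side, note that $\sum_j\gamma_j^{-1}=\sum_jj\gamma_j^{-1}=1$. The terms are bounded as follows.

- By Jensen's inequality, the terms $\ln(M_j/K_j)$ contribute at most $\ln M$, where $M=\sum_j\gamma_j^{-1}\mathbb E_UM_j/K_j$ has mean at most $1$.
- The terms $\ln K_j$ contribute $\mu n+k\ln40$.
- The terms involving $\omega$ contribute at most the right side of (11).
- By (10), the quadratic terms contribute at most $\sum_{t\in S}b_t^2+6k$.

Since $1+\ln4<3$ and $6+\ln40<10$, inequality (9) follows. ∎

## C. Minimax Rates and Examples

### C.1. Proof of Theorem 3.9

**Upper bound for convex losses.** Projected gradient descent with step size $1/2$ has $R_{\mathcal X}(\mathbf u)\le4+V/4$. By (1), its total loss is at most $2L+8$. Losses are nonnegative, so this also bounds its regret on every window. This settles the case $k+1>L$, including $k=\infty$.

Now let $k+1\le L$. Lemma B.2 with $n=1$, together with $\Xi\le e^\Xi$, gives

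$$\mathbb E\max_S\Big(\sum_{t\in S}(X_t-\mathbb E_{t-1}X_t)\Big)_+\le16\,\mathbb E\sum_tX_t^2+10k+2.$$

In a balanced process, put $\boldsymbol\xi_t=\mathbf g_t-\bar{\mathbf g}_t$. By (3) and the identity $\|\mathbf y\|=\sqrt{2\pi}\,\mathbb E_{\mathbf z}\langle\mathbf y,\mathbf z\rangle_+$,

$$R_S(\mathbf u)\le\sum_{t\in S}\langle\boldsymbol\xi_t,\mathbf w_t\rangle+\sqrt{2\pi}\,\mathbb E_{\mathbf z}\Big(\sum_{t\in S}\langle\boldsymbol\xi_t,\mathbf z\rangle\Big)_+.$$

Apply the previous inequality to $X_t=\eta\langle\mathbf g_t,\mathbf w_t\rangle$ and to $X_t=\eta\langle\mathbf g_t,\mathbf z\rangle$. This shows that the payoff $\max_{S,\mathbf u}R_S(\mathbf u)-60\eta V$ has mean at most $60(k+1)/\eta$. By Lemma B.1, some algorithm keeps the payoff below this value on every sequence. Taking $\eta=\sqrt{(k+1)/L}/240$ and using $V\le2(L+\max_{S,\mathbf u}R_S(\mathbf u))$, we obtain regret $O(\sqrt{(k+1)L})$.

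**Upper bounds for curved losses.** If $k\le\lambda^2L$, Lemma 3.6 gives $k\lesssim\Gamma(\lambda^2L)$. Also, $L\ge\lambda^{-3}$ gives $\ln((2+L)/\lambda)\lesssim\ln L$. Theorem 3.8 then yields the stated bound. If $k>\lambda^2L$, use the convex bound. The exp-concave case is the same.

**Lower bounds from the whole timeline.** Bounds of this type are classical (Vovk, 2001; Abernethy et al., 2008). We give the argument in our normalization.

Use a single stamp, and devote $m=\lfloor L/d\rfloor$ rounds to each coordinate $i$. In those rounds the loss is $1-\frac12y_tw_i+\frac\alpha2w_i^2$, extended outside $\mathcal W$ as in Appendix A. These losses are $\alpha$-exp-concave, satisfy Assumptions 3.1 and 3.2, and have $L^*\le L$.

Draw $\theta_1,\dots,\theta_d$ independently with density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$, where $a=1/(2\sqrt d)$. Given $\boldsymbol\theta$, draw the signs $y_t$ independently with mean $2\alpha\theta_i$. The expected regret against $\boldsymbol\theta\in\mathcal W$ in one round is then $\frac\alpha2\mathbb E(w_{t,i}-\theta_i)^2$.

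The van Trees inequality (Gill & Levit, 1995) states that the mean squared error of any estimator is at least the reciprocal of the sum of the prior's Fisher information and the expected Fisher information of the data. Here the prior has information $4\pi^2d\le40d$, and each sign has information at most $6\alpha^2$. The expected regret is therefore at least

$$d\sum_{j=0}^{m-1}\frac{\alpha/2}{6\alpha^2j+40d}\ \ge\ \frac d{12\alpha}\ln\Big(1+\frac{3\alpha^2m}{20d}\Big).$$

If $L\ge(d/\alpha)^3$, then $\alpha^2m/d\ge L^{1/3}/2$, so this is $\gtrsim(d/\alpha)\ln L$.

With only one random coordinate and the quadratic term $\frac\lambda2\|\mathbf w\|^2$, the same argument gives

$$\mathcal R_{\rm sc}(L,\lambda)\ge\frac1{12\lambda}\ln\Big(1+\frac{3\lambda^2\lfloor L\rfloor}{20}\Big).$$

This is $\gtrsim\lambda^{-1}\ln L$ when $L\ge\lambda^{-3}$. At $\lambda=L^{-1/2}$, it gives $\mathcal R_{\rm cvx}(L)\gtrsim\sqrt L$, which covers $k=0$.

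**Lower bounds from the windows.** Taking the larger of the preceding bounds and that of Theorem 3.7 proves the first case of each curved rate.

For $k\ge1$, apply Theorem 3.7 with $\lambda'=\min\{1/2,\sqrt{k/L}\}$. By Lemma 3.6 and $L\ge8$, the regret is

$$\gtrsim\frac{\min\{k,L\}}{\lambda'}\gtrsim\sqrt{L\min\{k,L\}}.$$

This completes the convex lower bound. If $k>\lambda^2L$, then $\lambda'\ge\lambda$, so these losses are $\lambda$-strongly convex. Likewise, they are $\alpha$-exp-concave if $k>\alpha^2L$. This proves the two remaining cases. ∎

### C.2. Proof of Proposition 3.10

We use the elementary estimates

$$\ln\sum_{i\le q}\binom ni4^{-i}\ \gtrsim\ q\ln(1+n/q)\ \gtrsim\ \ln\sum_{i\le3q}\binom ni.\tag{12}$$

For the first, the sum equals $(5/4)^n$ if $n\le q$, and is at least $(1+\lfloor n/q\rfloor/4)^q$ otherwise. For the second, the sum is at most $2^n$, and at most $(en/3q)^{3q}$ if $n\ge3q$.

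**(1)** Starting from $0$, the labels of a record change at most $2q$ times. A leaf is determined by the positions of these changes, so a tree of depth $n$ has at most $\sum_{i\le2q}\binom ni$ feasible leaves. This also gives $k\le2q$. Conversely, in the tree that queries $1,2,\dots,n$, every pattern with at most $q$ ones is feasible. Hence $k\ge q$, and (12) applies.

**(2)** In a complete tree with all leaves feasible, the all-zero path has distinct stamps, so $k\le q$. Querying $1,\dots,q$ shows that $k=q$.

We show by induction on the depth that a subtree in which at most $q$ further stamps may be excluded has weighted count at most $(4/3)^q$. A stamp that is already excluded forces label $0$. At any other stamp, the count is at most $\frac14(4/3)^q+(4/3)^{q-1}=(4/3)^q$, where the second term is absent if $q=0$. Lemma 3.6 gives the remaining bounds.

**(3)** Run binary search for $\theta\in[2^n]$ among the windows $[\theta,\infty)$, stopping at depth $n$ or at the $m$-th label $1$. The stamps increase except immediately after a $1$, so every path is admissible. The leaves correspond to the subsets of $[n]$ of size at most $m$, and (12) gives the lower bound.

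For the upper bound, consider the nodes at which both labels extend the path to a record. At such a node, call a label *special* in the following cases:

- It is the first $1$ of the path.
- The first $1$ occurred earlier, at stamp $x_0$, and the label is a $1$ at a stamp below $x_0$.
- The first $1$ occurred earlier, at stamp $x_0$, and the label is a $0$ at a stamp above $x_0$.

Special labels of the second kind occur at strictly decreasing stamps, since otherwise the label would be forced. The same holds for the third kind. An admissible sequence has no strictly decreasing subsequence longer than $m$, so a record has at most $2m+1$ special labels. Their positions determine a feasible leaf, and (12) gives the upper bound.

**(4)** There are at most $T^4$ windows. Binary search among the windows $[T]\times[\theta,T]$, with one query per day, shows that $k\ge\lfloor\log_2T\rfloor$. Now apply Lemma 3.6. ∎

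## D. Supporting Lemmas

The first lemma is Littlestone's (1988) argument, restricted to admissible orders.

**Lemma D.1.** *If $k<\infty$, there is a default label $\sigma(h,x)\in\{0,1\}$ with the following property. In every record, at most $k$ entries $(x,y)$ satisfy $y\ne\sigma(h,x)$, where $h$ is the part of the record before that entry. We call these entries surprises.*

*Proof.* The *rank* of a record $h$ is the largest depth of a complete tree such that $hh'$ is a record for every leaf $h'$. Sequences that are not records have rank $-1$. The empty record has rank $k$. Appending an entry cannot increase the rank, because records are closed under deletion.

Let $\sigma(h,x)$ be a label $y$ that maximizes the rank of $h(x,y)$. If the other label gives a record of rank $r$, then both labels give rank at least $r$. Joining the two witnessing trees below $x$ shows that $h$ has rank at least $r+1$. Thus every surprise lowers the rank. ∎

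**Proof of Lemma 3.6.** Monotonicity is immediate. For integers $a$ and $b$, cut a tree of depth at most $a+b$ at depth $a$. Both parts of a feasible path are records, so $Z(a+b)\le Z(a)Z(b)$. Together with $Z(1)\le5/4$, this gives the inequality for real arguments and the bound $\Gamma(a)\le a\ln\frac54$.

A complete tree of depth $\min\{\lfloor a\rfloor,k\}$ with all leaves feasible gives the lower bound. A feasible leaf is determined by the positions of its surprises, so there are at most $(1+a)^k$ feasible leaves. Finally, distinct feasible leaves require distinct windows. ∎

**Lemma D.2.** *Let $k<\infty$, let $n\ge1$ be an integer, and put $\mu=\ln(2Z(n))/n$ and $\omega(h)=4^{-o(h)}e^{-\mu|h|}$. For every tree and every $p\in(0,1]$,*

$$\sum_{\text{feasible leaves }h}\omega(h)^p\le2Z(n)\,(10/p)^k.$$

*Proof.* In any tree, the feasible leaves with depth in $[in,(i+1)n)$ have total weight at most $Z(n)^{i+1}e^{-\mu in}=2^{-i}Z(n)$. Hence the total $\omega$-weight of its feasible leaves is at most $2Z(n)$.

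Now keep each internal node of the given tree independently with probability $p$. Replace every discarded node by its child with the default label, where defaults are computed in the original tree, and delete the other subtree.

A feasible leaf $h$ survives exactly when the nodes of all its surprises are kept. This has probability at least $p^k$. Its new path is a subsequence of $h$, so it remains feasible. Given survival, its other entries are kept independently with probability $p$.

Every entry contributes a factor between $\frac14e^{-\mu}\ge\frac1{10}$ and $1$ to the weight. By Jensen's inequality, the expected new weight of the leaf, given survival, is at least $10^{-k}\omega(h)^p$. The expected total weight of the feasible leaves of the new tree is therefore at least $(p/10)^k\sum_h\omega(h)^p$. By the first paragraph, it is at most $2Z(n)$. ∎
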